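# Corrupt Bandits: Optimal Regret up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bernoulli bandits whose rewards are seen only through a known corruption process, as happens under local privacy. Gajane, Urvoy and Kaufmann proved the regret bound $c\log T+O(\sqrt{\log T})$ with the optimal constant $c$. Under their assumptions, we obtain $c(\log T-\frac32\log\log T)+O(1)$ with an anytime algorithm, and $c(\log T-\frac52\log\log T)+O(1)$ when the horizon is known. For bi-Lipschitz corruption, we prove that both bounds are optimal up to the additive constant on almost every instance, among algorithms with a UCB-type finite-time guarantee. To our knowledge, these coefficients are new even without corruption. The lower bounds extend to adaptively chosen locally private mechanisms. We also disprove a conjecture on non-monotonic corruption and prove a corrected version.

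**Keywords:** multi-armed bandits, corrupted feedback, second-order regret, local privacy

## 1. Introduction

In a stochastic multi-armed bandit (MAB), a learner chooses one of $K$ arms in each of $T$ rounds and tries to earn almost as much as the best arm would. In a *corrupt bandit*, the learner sees only a randomized version of each reward. Local privacy is the leading example: users perturb their responses before sending them, and the system must learn from what it receives.

Gajane, Urvoy and Kaufmann (2018) introduced this model. For Bernoulli arms they identified the optimal constant $c$ in front of $\log T$, and they showed that their algorithm kl-UCB-CF has regret at most $c\log T+O(\sqrt{\log T})$. Later work on locally private bandits, such as Basu et al. (2019) and Ren et al. (2020), treats more general mechanisms and rewards up to constant factors.

More is known without corruption. Honda and Takemura (2015) proved that IMED has a negative second-order term of order $\log\log T$. For a known horizon, Garivier et al. (2022) obtained $c(\log T-\log\log T)+O(1)$ with KL-UCB-Switch. Garivier, Ménard and Stoltz (2019) proved a lower bound $c\log T-O(\log\log T)$ for *uniformly super-fast convergent* algorithms. These are the algorithms that, like UCB, pull an arm with gap $\Delta$ at most $C\log T/\Delta^2$ times in expectation on every instance. All three results cover general bounded rewards. They determine the order of the second term but leave its coefficient open, even for Bernoulli arms.

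We determine the coefficient for Bernoulli arms, with or without corruption. Among uniformly super-fast convergent algorithms, the best regret is $c(\log T-\gamma\log\log T)+O(1)$, with the following values of $\gamma$.

| | anytime | known horizon |
|---|---|---|
| attained on all instances at once, unimprovable on almost all | $3/2$ | $5/2$ |
| best possible on one instance chosen in advance | $2$ | $3$ |

Thus knowledge of the horizon, which does not affect the first-order term, is worth $c\log\log T$.

Our algorithm combines the index of kl-UCB-CF with an exploration function of the type introduced by Lai (1987). Lai proved first-order optimality for $\log(T/n)+\xi\log\log(T/n)$ with $\xi>-3/2$, and our known-horizon tuning is the endpoint of that range. The deviation bounds we need are versions of those of Lai (1988) and Maillard (2018); see also Garivier (2013). We prove them with constants that are uniform over all Bernoulli means.

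Our lower bound adds two ingredients to the change of measure of Garivier et al. (2019). The first is the cost of not knowing the mean of the suboptimal arm, which has analogues in open-ended testing (Pollak, 1978) and universal coding (Rissanen, 1984). The second is that an anytime algorithm must share one error budget among about $\log T$ time scales.

Section 2 sets up the problem, and Section 3 states the lower bound. Section 4 gives the algorithms and their upper bounds, including the non-monotonic case. Section 5 treats local privacy. Section 6 proves the lower bound and outlines the main upper bound. The appendices contain the remaining proofs in full.

## 2. The Bernoulli Corrupt Bandit Problem

An instance is a vector $\mu\in[0,1]^K$ of mean rewards, with $K\ge2$. Each arm $a$ has a known corruption function $g_a:[0,1]\to[0,1]$. Its successive pulls reveal i.i.d. Bernoulli feedbacks $F_{a,1},F_{a,2},\dots$ with mean $\lambda_a=g_a(\mu_a)$, independent across arms.

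We write $\hat a_t$ for the arm pulled in round $t$, and $N_a(t)$ for the number of pulls of $a$ in the first $t$ rounds. Let $\hat\lambda_{a,n}$ be the mean of $F_{a,1},\dots,F_{a,n}$, and let $\hat\lambda_a(t)=\hat\lambda_{a,N_a(t)}$. Unless stated otherwise, the arms are labelled so that arm 1 is optimal. With $\Delta_a=\mu_1-\mu_a$,
$$\mathrm{Regret}_T(\mu)=\sum_a\Delta_a\,\mathbb E_\mu[N_a(T)].$$

Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli laws, and let $d^+(x,y)=d(x,y)\mathbf 1_{x<y}$. With the convention $1/\infty=0$, put
$$D_a=d(\lambda_a,g_a(\mu_1)),\qquad c(\mu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a},\qquad \ell_\gamma(T)=\log T-\gamma\log\log T .$$

We use two assumptions. The first is that of Gajane et al., and the second implies it.

* **(M)** Each $g_a$ is continuous and strictly monotonic.
* **(L)** There are $0<\kappa\le\kappa'$ such that $\kappa|x-x'|\le|g_a(x)-g_a(x')|\le\kappa'|x-x'|$ for all $a,x,x'$.

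Flipping the feedback bits of arm $a$ replaces $g_a$ by $1-g_a$ and leaves $D_a$ unchanged. Under (M), we therefore take every $g_a$ to be increasing.

A *fixed-horizon* algorithm may use a different rule for each $T$. An *anytime* algorithm uses one rule for all $T$. Both may randomize.

**Randomized response.** The scheme of Warner (1965) reports a reward $x\in\{0,1\}$ truthfully with some probability $p_{xx}$. Its corruption function is affine with slope $p_{00}+p_{11}-1$, so (L) holds whenever this slope is nonzero. The classical MAB is the case $p_{00}=p_{11}=1$.

## 3. Second-Order Lower Bound on the Regret

The first-order bounds of Lai and Robbins (1985) and Gajane et al. assume only that the regret is $o(T^\alpha)$ on each instance, for all $\alpha>0$. This places no limit on the second-order coefficient, since Theorem 2(a) below attains arbitrarily large ones. A meaningful lower bound needs some uniformity over instances.

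**Definition 1.** Let $\beta\ge1$. An algorithm is *$\beta$-uniform* if there is a constant $C_0$ such that
$$\mathbb E_\mu[N_a(T)]\le C_0\,\frac{\log^\beta T}{\Delta_a^2}$$
for all $\mu\in[0,1]^K$, all suboptimal arms $a$ and all $T\ge2$.

The case $\beta=1$ is the uniform super-fast convergence of Garivier et al. (2019). The critical coefficient is
$$\gamma=\begin{cases}\beta+\frac12&\text{in the anytime case,}\\ \beta+\frac32&\text{in the fixed-horizon case.}\end{cases}\tag{1}$$
Let $\Theta$ be the set of $\mu\in(0,1)^K$ with a unique optimal arm.

**Theorem 1.** *Assume (L). Consider a $\beta$-uniform algorithm, and let $\gamma$ be given by (1).*

*(a) For Lebesgue-almost every $\mu\in\Theta$,*
$$\limsup_{T\to\infty}\big\{\mathrm{Regret}_T(\mu)-c(\mu)\,\ell_\gamma(T)\big\}>-\infty .$$

*(b) For every $\mu\in\Theta$, the same holds with $\gamma+\frac12$ in place of $\gamma$. In the fixed-horizon case, this statement also holds with $\liminf$.*

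*(c) Let $B\subset\Theta$ be compact. Let $v_T(z)$ be the Lebesgue measure of the set of $\mu\in B$ with $\mathrm{Regret}_T(\mu)<c(\mu)(\ell_\gamma(T)-z)$. There is a constant $C$ such that, for all large $T$ and $m$ and all $z\ge0$,*
$$v_T(z)\le Ce^{-z}\quad\text{(fixed horizon)},\qquad \frac1m\sum_{k=m+1}^{2m}v_{2^k}(z)\le Ce^{-z}\quad\text{(anytime)}.$$

The proof is in Section 6.1. Part (c) shows that (a) is not caused by rare horizons. Beating $\ell_\gamma(T)$ by $z$ is possible only on an exponentially small set of instances, at every large horizon in the first case and on average over dyadic horizons in the second.

## 4. Second-Order Optimal Algorithms for Corrupted Feedback

### 4.1 kl-UCB with Reduced Exploration (kl-UCB-CF⁺)

For a parameter $\gamma\ge3/2$, define
$$L(x)=\max\{\log x,\,4\gamma^2\},\qquad \varphi(x)=L(x)-(\gamma-1)\log L(x),$$
$$f(\tau,n)=\max\{\varphi(\tau/n),\ 3\log L(\tau)\}.$$
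The first term of $f$ governs the suboptimal arms. The second keeps the index of a frequently pulled arm above its mean with high probability, which lets us avoid any smoothness assumption on the $g_a$.

> **Algorithm 1: kl-UCB-CF⁺**
>
> **Input:** increasing corruption functions $g_1,\dots,g_K$.
>
> **Parameters:** $\gamma\ge3/2$, and a clock $\tau_t=t$ (anytime) or $\tau_t=T$ (fixed horizon).
>
> 1. In rounds $1,\dots,K$, try every arm.
> 2. For $t=K,K+1,\dots$, compute, with $\max\emptyset=0$,
> $$\mathrm{Index}_a(t)=\max\big\{q\in[0,1]:\ N_a(t)\,d^+(\hat\lambda_a(t),g_a(q))\le f(\tau_t,N_a(t))\big\},$$
> and let $\hat a_{t+1}$ be an arm with the largest index.

The original kl-UCB-CF, which adapts the kl-UCB of Cappé et al. (2013), has $d$ in place of $d^+$ and $\log t+3\log\log t$ in place of $f$.

**Theorem 2.** *(a) Assume (M) and let $\gamma\ge3/2$. With either clock, kl-UCB-CF⁺ satisfies, for every $\mu\in[0,1]^K$,*
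$$\mathrm{Regret}_T(\mu)\le\sum_{a:\Delta_a>0}\frac{\Delta_a\,(\log T-\gamma\log\log T)}{d(\lambda_a,g_a(\mu_1))}+O(1).$$
*The $O(1)$ term depends only on $\mu$, $\gamma$ and the $g_a$.*

*(b) Assume (L), let $\beta\ge1$, and let $\gamma$ be given by (1). There is a constant $C_\beta$, depending only on $\beta$, such that for all $\mu$, all suboptimal $a$ and all $T\ge2$,*
$$\mathbb E_\mu[N_a(T)]\le C_\beta\frac{\log^\beta T}{\kappa^2\Delta_a^2}.$$

The proof is in Appendix I. Part (b) places the algorithm in the class covered by Theorem 1, and part (a) then matches that theorem up to an additive constant. Taking $\beta=1$ gives the first row of the table in Section 1.

### 4.2 Tuning to a Prescribed Instance

The exceptional set in Theorem 1(a) cannot be removed, and Theorem 1(b) is also sharp.

**Theorem 3.** *Assume (L), and let $\beta\ge1$ and $\mu^\circ\in\Theta$. In both the anytime and the fixed-horizon case, with $\gamma$ given by (1), there is a $\beta$-uniform algorithm such that*
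$$\mathrm{Regret}_T(\mu^\circ)\le c(\mu^\circ)\,\ell_{\gamma+1/2}(T)+O(1).$$

The algorithm, given in Appendix II, adds to kl-UCB-CF⁺ a likelihood-ratio test designed for $\mu^\circ$. This gives the second row of the table.

### 4.3 Non-Monotonic Corruption Functions

Gajane et al. conjectured that kl-UCB-CF does not need invertible corruption functions, provided that $\lambda_a\ne g_a(\mu_1)$ for all suboptimal arms. This condition is not sufficient for any algorithm.

Take $g_1(x)=x$ and $g_2(x)=|2x-1|$, and consider the instances $(\frac12,\frac14)$ and $(\frac12,\frac34)$. Each satisfies the condition relative to its own optimal arm. Both have feedback means $(\frac12,\frac12)$, so any algorithm behaves identically on them. The two regrets therefore add up to $T/4$.

The same obstruction arises whenever $\lambda_a=g_a(q)$ for some $q>\mu_1$. Excluding it repairs the conjecture.

**Theorem 4.** *Let the $g_a$ be continuous, and suppose that $\lambda_a\notin g_a([\mu_1,1])$ for every suboptimal arm $a$. Put*
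$$\tilde c(\mu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\min_{q\in[\mu_1,1]}d(\lambda_a,g_a(q))}.$$

*(a) The regret of kl-UCB-CF is at most $\tilde c(\mu)(\log T+3\log\log T)+O(1)$.*

*(b) Suppose also that $\mu_1\in(0,1)$ is not a local extremum of $g_1$. Then Algorithm 1 with $d$ in place of $d^+$ has regret at most $\tilde c(\mu)\,\ell_\gamma(T)+O(1)$.*

The proof is in Appendix III. Under (M), $\tilde c=c$.

## 5. Consequences for Local Differential Privacy

We now let the learner design the corruption as it goes.

**Definition 2.** Let $\epsilon>0$. In an *$\epsilon$-locally private protocol*, the learner uses past messages to choose, in each round, an arm and two laws $Q_0,Q_1$ on a message space, with $e^{-\epsilon}Q_0\le Q_1\le e^\epsilon Q_0$. If the Bernoulli reward equals $x$, the learner receives only a message drawn from $Q_x$.

Randomized response with $p_{00}=p_{11}=e^\epsilon/(1+e^\epsilon)$ is such a protocol. Its corruption function and regret constant are
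$$g_\epsilon(x)=\frac{1+(e^\epsilon-1)x}{1+e^\epsilon},\qquad c_\epsilon(\mu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{d(g_\epsilon(\mu_a),g_\epsilon(\mu_1))}.$$

**Corollary 1.** *Theorem 1 holds, with $c=c_\epsilon$, for every $\beta$-uniform $\epsilon$-locally private protocol. Randomized response combined with kl-UCB-CF⁺, tuned by (1), is such a protocol, and its regret is at most $c_\epsilon(\mu)\ell_\gamma(T)+O(1)$.*

*Proof.* The function $g_\epsilon$ satisfies (L), so the second claim is Theorem 2. For the first, we use the known fact that randomized response dominates every private mechanism on one bit (Kairouz et al., 2016). The measures
$$R_x=\frac{e^\epsilon Q_x-Q_{1-x}}{e^\epsilon-1},\qquad x\in\{0,1\},$$
are probability laws, and $Q_x=(e^\epsilon R_x+R_{1-x})/(1+e^\epsilon)$. A learner who receives the randomized response $F$ can thus simulate the protocol's message by drawing from $R_F$. The simulation has the same law of pulls on every instance, and Theorem 1 applies to it. ∎

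As $\epsilon\to0$, we have $c_\epsilon(\mu)\sim2\epsilon^{-2}\sum_{a:\Delta_a>0}\Delta_a^{-1}$. The value $c_\epsilon(\mu)\log\log T$ of knowing the horizon therefore grows like $\epsilon^{-2}$.

## 6. Elements of the Proofs

### 6.1 Proof of Theorem 1

Fix a compact set $B\subset\Theta$. It is a finite union of compact sets on each of which the optimal arm is constant, so we may assume that arm 1 is optimal throughout $B$. By compactness, there is $\eta\in(0,\frac12)$ such that for all $\mu\in B$ and $a\neq1$,
$$\Delta_a\ge\eta,\qquad \mu_1+\eta\le1,\qquad g_a([\mu_a,\mu_1+\eta])\subset[\eta,1-\eta].$$
Below, the constants $C$ and the meaning of "large" depend only on $B$, $K$, $\beta$, $C_0$ and the $g_a$.

For $a\ne1$ and $0<\delta\le\eta$, let $\mu^{a,\delta}$ be $\mu$ with $\mu_a$ replaced by $\mu_1+\delta$. In this instance every arm other than $a$ has gap at least $\delta$, so
$$\mathbb E_{\mu^{a,\delta}}[T-N_a(T)]\le KC_0\,\delta^{-2}\log^\beta T.\tag{2}$$
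Put $p_{a,T}=\mathbb P_{\mu^{a,\delta}}(N_a(T)\le T/4)$. Both $\mu^{a,\delta}$ and $p_{a,T}$ depend on $\mu$ only through $\mu_{-a}=(\mu_b)_{b\ne a}$. Let $B_{-a}$ be the corresponding projection of $B$.

**Lemma 1.** *For $T$ large and $0<\delta\le1/\log T$,*
$$e^{-D_a\mathbb E_\mu[N_a(T)]}\le C\Big(p_{a,T}+\frac1T\Big)\quad\text{for all }\mu\in B,$$
$$\int_Be^{-D_a\mathbb E_\mu[N_a(T)]}\,d\mu\le\frac C{\sqrt{\log T}}\int_{B_{-a}}p_{a,T}\,d\mu_{-a}+\frac CT .$$

*Proof.* Let $n_0=\lfloor\log T/(2\log(1/\eta))\rfloor$ and $A=\{n_0\le N_a(T)\le T/4\}$.

*Step 1: $A$ is likely under $\mu$.* On $\{N_a(T)<n_0\}$, the likelihood ratio of the history under $\mu$ against $\mu^{a,\eta}$ is at most $\eta^{-n_0}\le\sqrt T$. By (2) and Markov's inequality,
$$\mathbb P_\mu(N_a(T)<n_0)\le\sqrt T\;\mathbb P_{\mu^{a,\eta}}(T-N_a(T)>T/2)\le CT^{-1/2}\log^\beta T.$$
Definition 1 also gives $\mathbb P_\mu(N_a(T)>T/4)\le CT^{-1}\log^\beta T$. Hence $\mathbb P_\mu(A^c)\le1/\log T$ for large $T$.

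*Step 2: a localized change of measure.* Define
$$V=n_0(\hat\lambda_{a,n_0}-\lambda_a)^2,\qquad r(\mu)=\mathbb E_{\mu^{a,\delta}}[\mathbf 1_Ae^{-V}],\qquad\bar r=\max\{r(\mu),1/T\},$$
where $\lambda_a=g_a(\mu_a)$ always refers to the original instance. We claim that
$$e^{-D_a\mathbb E_\mu[N_a(T)]}\le C\bar r.\tag{3}$$
This is clear if $D_a\mathbb E_\mu[N_a(T)]\ge\log T$, so assume the opposite.

Pinsker's inequality gives $D_a\ge2\kappa^2\eta^2$. The function $d(\lambda_a,\cdot)$ is $(2/\eta)$-Lipschitz on $[\eta,1-\eta]$, so $d(\lambda_a,g_a(\mu_1+\delta))\le(1+C\delta)D_a$. By the chain rule, the divergence between the laws of the history under $\mu$ and $\mu^{a,\delta}$ is
$$\mathrm{KL}=\mathbb E_\mu[N_a(T)]\,d(\lambda_a,g_a(\mu_1+\delta))\le D_a\mathbb E_\mu[N_a(T)]+C.$$

Let $G=\mathbf 1_A(\log(1/\bar r)-V)$. It is a bounded function of the history, because on $A$ the first $n_0$ feedbacks of arm $a$ have been observed. We have $\mathbb E_{\mu^{a,\delta}}[e^G]\le1+r/\bar r\le2$. Since $0\le\log(1/\bar r)\le\log T$ and $\mathbb E_\mu[V]\le\frac14$, Step 1 gives $\mathbb E_\mu[G]\ge\log(1/\bar r)-\frac54$. The Donsker–Varadhan inequality
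$$\mathrm{KL}\ge\mathbb E_\mu[G]-\log\mathbb E_{\mu^{a,\delta}}[e^G]$$
now proves (3).

*Step 3: integration over $\mu_a$.* The first claim of the lemma follows from (3) and $r\le p_{a,T}$. For any $x$ and $s>0$, the set $\{u:|g_a(u)-x|\le s\}$ has length at most $2s/\kappa$. Integrating over level sets gives
$$\int_0^1e^{-n_0(x-g_a(u))^2}du\le\kappa^{-1}\sqrt{\pi/n_0}.$$
Neither $A$ nor $\mu^{a,\delta}$ depends on $\mu_a$. By Fubini's theorem, the integral of $r$ in $\mu_a$ over a section of $B$ is at most $\kappa^{-1}\sqrt{\pi/n_0}\;p_{a,T}$. Together with (3), this proves the second claim. ∎

The ratio $\mathrm{Regret}_T(\mu)/c(\mu)$ is a convex combination of the numbers $D_a\mathbb E_\mu[N_a(T)]$, $a\ne1$. Therefore
$$Z_T(\mu):=\exp\Big(\ell_\gamma(T)-\frac{\mathrm{Regret}_T(\mu)}{c(\mu)}\Big)\le\frac T{\log^\gamma T}\sum_{a\ne1}e^{-D_a\mathbb E_\mu[N_a(T)]}.\tag{4}$$

*Fixed horizon.* Take $\delta=1/\log T$. By (2) and Markov's inequality,
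$$Tp_{a,T}\le C\log^{\beta+2}T=C\log^{\gamma+1/2}T.$$
Lemma 1 and (4) give
$$\sup_BZ_T\le C\sqrt{\log T},\qquad\int_BZ_T\,d\mu\le C.\tag{5}$$

*Anytime.* Use the same $\delta=1/(2m)$ for all the horizons $2^k$ with $m<k\le2m$. If $N_a(2^k)\le2^{k-2}$, then at least $2^{k-2}$ rounds in $(2^{k-1},2^k]$ go to other arms. These intervals are disjoint, and they belong to a single run because the algorithm is anytime. By (2) at time $2^{2m}$,
$$\sum_{k=m+1}^{2m}2^{k-2}p_{a,2^k}\le Cm^{\beta+2}.$$
The average of $2^kp_{a,2^k}$ over these $k$ is thus at most $Cm^{\beta+1}=Cm^{\gamma+1/2}$. Put $\bar Z_m=\frac1m\sum_{k=m+1}^{2m}Z_{2^k}$. Since $\log 2^k$ is of order $m$, Lemma 1 and (4) give
$$\sup_B\bar Z_m\le C\sqrt m,\qquad\int_B\bar Z_m\,d\mu\le C.\tag{6}$$

*Conclusion.* Note that $\min_{m<k\le2m}Z_{2^k}\le\bar Z_m$. Part (b) follows from the first bounds in (5) and (6). Part (c) follows from the second bounds and Markov's inequality. By Fatou's lemma, the second bounds also give $\liminf_TZ_T<\infty$ almost everywhere on $B$. Since $\Theta$ is a countable union of compact sets, this proves (a). ∎

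### 6.2 Proof Outline for Theorem 2

Fix a suboptimal arm $a$ and a level $q_0\in(\mu_a,\mu_1)$. We classify the pulls of $a$ by the value of $\mathrm{Index}_1$.

When $\mathrm{Index}_1\ge\mu_1$, arm $a$ is compared with $\mu_1$ itself. A renewal argument bounds the expected number of these pulls by $\ell_\gamma(T)/D_a+O(1)$.

The event $q_0\le\mathrm{Index}_1<\mu_1$ requires a deviation of arm 1 whose probability is roughly $\log^{-2}\tau_t$. This deviation is independent of the feedback of arm $a$ and costs only $O(\log\tau_t)$ pulls. Grouping the rounds on a doubly exponential scale shows that the total contribution is bounded.

Finally, $\mathrm{Index}_1<q_0$ has probability at most of order
$$\frac{(\log\tau_t)^{\gamma-3/2}}{\tau_t\delta^2}\,e^{-\delta\sqrt{\log\tau_t}/3},$$
where $\delta$ is the margin on the feedback scale. The exponential factor makes the sum over rounds bounded on each fixed instance. The power of the logarithm gives the uniform guarantee.

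## 7. Conclusion

For Bernoulli bandits with bi-Lipschitz corruption, including the classical and the locally private cases, we have determined the optimal regret of $\beta$-uniform algorithms up to an additive constant. Knowing the horizon increases the coefficient of $-\log\log T$ by one, and so does each extra logarithm allowed in the uniform guarantee.

The additive constants depend on the instance, and we have not optimized them or measured their effect at moderate horizons. We leave open the second-order term of Thompson sampling and the exact coefficients for general bounded rewards.

## Appendices

**Notation.** In Lemmas 2–4, $\hat\lambda_n$ is the mean of the first $n$ terms of a sequence that is i.i.d. Bernoulli($\lambda$) under $\mathbb P_\lambda$. For $y,z\in(0,1)$, the likelihood ratio of $\mathbb P_z$ to $\mathbb P_y$ after $n$ observations is
$$\exp\big(n[d(\hat\lambda_n,y)-d(\hat\lambda_n,z)]\big).$$
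By Ville's inequality, the $\mathbb P_y$-probability that it ever reaches $e^s$ is at most $e^{-s}$. We also use the standard relations
$$d(x,z)-d(x,y)=d(y,z)+(y-x)\Lambda(y,z),\qquad\Lambda(y,z)=\int_y^z\frac{du}{u(1-u)},\tag{7}$$
$$d(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{8}$$

Since $L\ge4\gamma^2\ge9$ and $\log u\le\sqrt u$, the function $\varphi$ is nondecreasing and $L/2\le\varphi\le L$. Hence $f(\tau,n)$ is nondecreasing in $\tau$ and nonincreasing in $n$. Also $f(\tau,n)\le L(\tau)$, because $3\log u\le u$ for $u\ge9$.

## I. Proof of Theorem 2

### A. Three lemmas

**Lemma 2.** *Let $0<y\le\lambda\le\min\{1,2y\}$, $N\ge1$ and $s\ge1$. Then*
$$\mathbb P_\lambda\big(\exists n\in[N,2N]:\ n\,d^+(\hat\lambda_n,y)\ge s\big)\le16\sqrt s\,\exp\big(-s-(\lambda-y)\sqrt{Ns}\big).$$

*Proof.* If $\lambda=1$ the probability is zero, so let $\lambda<1$.

*The case $\lambda=y$.* Put $\alpha(x)=\arcsin\sqrt x$. By Jensen's inequality,
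$$d(x,y)\ge-2\log\big(\sqrt{xy}+\sqrt{(1-x)(1-y)}\big)=-2\log\cos(\alpha(x)-\alpha(y))\ge(\alpha(x)-\alpha(y))^2.\tag{9}$$
We have $dx/d\alpha=2\sqrt{x(1-x)}$. So if $z\in(0,1)$ lies between $x$ and $\frac12$, then $|x-z|\le2\sqrt{z(1-z)}\,|\alpha(x)-\alpha(z)|$. For such $z$, (8) gives
$$d(x,z)\le4(\alpha(x)-\alpha(z))^2.\tag{10}$$

Let $h=(8N)^{-1/2}$ and $\mathcal G=\{z\in(0,1):\alpha(z)\in\frac\pi4+h\mathbb Z\}$. Consider an integer $n\in[N,2N]$ at which a crossing is possible, meaning that $n\,d(0,y)\ge s$. Let $x_n\in[0,y)$ solve $n\,d(x_n,y)=s$. A crossing at $n$ is then the event $\hat\lambda_n\le x_n$.

Choose $z_n\in\mathcal G$ between $x_n$ and $\frac12$, endpoints allowed, with $|\alpha(z_n)-\alpha(x_n)|\le h$. By (10), $n\,d(x_n,z_n)\le1$. The affine function $x\mapsto n[d(x,y)-d(x,z_n)]$ is thus at least $s-1\ge0$ at $x_n$, and it is at most $0$ at $y$. It is therefore at least $s-1$ on $[0,x_n]$. So a crossing at $n$ forces the likelihood ratio of $\mathbb P_{z_n}$ to $\mathbb P_y$ to reach $e^{s-1}$.

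By (9), every $\alpha(z_n)$ lies in $[\alpha(y)-\sqrt{s/N}-h,\ \alpha(y)+h]$. The $z_n$ therefore take at most $\sqrt{8s}+3$ values. Ville's inequality and a union bound give a probability of at most
$$(\sqrt{8s}+3)e^{1-s}\le16\sqrt s\,e^{-s}.$$

*The case $\lambda>y$.* Let $\sigma$ be the first crossing time in $[N,2N]$. Put $x=\hat\lambda_\sigma$ and $v=y(1-y)\le\frac14$. By (8), $y-x\ge\sqrt{vs/\sigma}$. Since $\lambda\le2y$,
$$\Lambda(y,\lambda)\ge\frac{\lambda-y}{\lambda(1-y)}\ge\frac{\lambda-y}{2v}.$$
By (7), the likelihood ratio of $\mathbb P_\lambda$ to $\mathbb P_y$ at time $\sigma$ is at most
$$e^{-\sigma(y-x)\Lambda(y,\lambda)}\le e^{-(\lambda-y)\sqrt{\sigma s}/(2\sqrt v)}\le e^{-(\lambda-y)\sqrt{Ns}}.$$
Changing measure at $\sigma$ and applying the first case completes the proof. ∎

**Lemma 3.** *There is an absolute constant $C_1$ such that, for $0<\delta\le\lambda/2$ and $\tau\ge1$,*
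$$\mathbb P_\lambda\big(\exists n\ge1:\ n\,d^+(\hat\lambda_n,\lambda-\delta)\ge\varphi(\tau/n)\big)\le C_1\frac{L(\tau)^{\gamma-3/2}}{\tau\delta^2}\,e^{-\delta\sqrt{L(\tau)}/3}.$$

*Proof.* For $j\ge0$, put
$$L_j=L(\tau2^{-j-1}),\qquad s_j=\varphi(\tau2^{-j-1}),\qquad w_j=\delta^22^jL_j.$$
On the block $[2^j,2^{j+1}]$ the threshold is at least $s_j$. Moreover $L_j/2\le s_j\le L_j$ and $e^{-s_j}\le L_j^{\gamma-1}2^{j+1}/\tau$. By Lemma 2, this block contributes at most
$$\frac{32\cdot2^jL_j^{\gamma-1/2}}\tau\,e^{-\sqrt{w_j/2}}\le\frac{32\,L(\tau)^{\gamma-3/2}}{\tau\delta^2}\,w_je^{-\sqrt{w_j/2}},$$
where we used $\gamma\ge3/2$ and $L_j\le L(\tau)$.

Since $L(x/2)\ge L(x)-\log2\ge\frac34L(x)$, we have $w_{j+1}\ge\frac32w_j$ and $w_0\ge\frac34\delta^2L(\tau)$. As $1/\sqrt2>\frac12+\frac15$,
$$\sum_jw_je^{-\sqrt{w_j/2}}\le e^{-\sqrt{w_0}/2}\sum_jw_je^{-\sqrt{w_j}/5}.$$
The first factor is at most $e^{-\delta\sqrt{L(\tau)}/3}$. The last sum is bounded by an absolute constant, because $we^{-\sqrt w/5}\le C\min\{w,1/w\}$ and the $w_j$ grow geometrically. ∎

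**Lemma 4.** *Let $0\le\lambda<y\le1$. For $s\ge0$, put $M(y,s)=\#\{n\ge1:n\,d^+(\hat\lambda_n,y)\le s\}$. Then*
$$\mathbb E_\lambda[M(y,s)]\le\frac s{d(\lambda,y)}+C(\lambda,y).$$
*If $y<1$, the same bound holds for $\#\{n\ge1:W_n\le s\}$, where $W_n=n[d(\hat\lambda_n,y)-d(\hat\lambda_n,\lambda)]$.*

*Proof.* If $y=1$, an integer $n$ is counted only when $\hat\lambda_n=1$, and $\sum_n\lambda^n<\infty$.

Let $y<1$. Then $W_n\le n\,d^+(\hat\lambda_n,y)$, since $W_n\le0$ when $\hat\lambda_n\ge y$. It therefore suffices to prove the second claim. Under $\mathbb P_\lambda$, the process $W_n$ is a random walk with drift $d(\lambda,y)>0$ and increments bounded by some $w=w(\lambda,y)$.

Let $\sigma=\min\{n:W_n>s\}$. Wald's identity gives $\mathbb E[\sigma]\le(s+w)/d(\lambda,y)$. The count is at most $\sigma+\#\{k\ge1:W_{\sigma+k}<W_\sigma\}$. By the strong Markov property, the last term has mean $\sum_k\mathbb P_\lambda(W_k<0)$, which is finite by Hoeffding's inequality. ∎

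### B. Proof of part (a)

For every arm $b$ and every $q\in(0,1]$, monotonicity gives
$$\mathrm{Index}_b(t)\ge q\iff N_b(t)\,d^+(\hat\lambda_b(t),g_b(q))\le f(\tau_t,N_b(t)).\tag{11}$$
Fix a suboptimal arm $a$ and a level $q_0\in(\mu_a,\mu_1)$. Write $M_a$ for the count of Lemma 4 formed from the feedback sequence of arm $a$. With $t$ ranging over $K,\dots,T-1$, we have $N_a(T)\le1+S_1+S_2+S_3$, where
$$\begin{aligned}S_1&=\#\{t:\hat a_{t+1}=a,\ \mathrm{Index}_1(t)\ge\mu_1\},\\ S_2&=\#\{t:\hat a_{t+1}=a,\ q_0\le\mathrm{Index}_1(t)<\mu_1\},\\ S_3&=\#\{t:\mathrm{Index}_1(t)<q_0\}.\end{aligned}$$
A round with $\hat a_{t+1}=a$ has $\mathrm{Index}_a(t)\ge\mathrm{Index}_1(t)$. Distinct such rounds have distinct values of $N_a(t)$.

*The term $S_1$.* Let $y=g_a(\mu_1)$. By (11), each round counted in $S_1$ gives a distinct $n$ with $n\,d^+(\hat\lambda_{a,n},y)\le f(T,n)$. If $y=1$, Lemma 4 gives $\mathbb E[S_1]=O(1)$.

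Otherwise, let $n_1=\lfloor\log T/(2d(0,y))\rfloor$. For large $T$,
$$s_T:=f(T,n_1)=\log(T/n_1)-(\gamma-1)\log\log(T/n_1)=\ell_\gamma(T)+O(1).$$
For $n\ge n_1$ we have $f(T,n)\le s_T$. For $n<n_1$ we always have $n\,d^+(\hat\lambda_{a,n},y)\le\frac12\log T\le s_T$. Thus $S_1\le M_a(y,s_T)$, and Lemma 4 gives
$$\mathbb E[S_1]\le\frac{\ell_\gamma(T)}{D_a}+O(1).$$

*The term $S_2$.* Group the rounds into the sets $\mathcal T_k=\{t:2^k\le L(\tau_t)<2^{k+1}\}$, $k\ge3$. For $t\in\mathcal T_k$ and every $n$,
$$N_1(t)\le\tau_t\le e^{2^{k+1}},\qquad 3k\log2\le f(\tau_t,n)\le2^{k+1}.$$
By (11), $\mathcal T_k$ contributes to $S_2$ only on the event
$$E_k=\big\{\exists n\le e^{2^{k+1}}:\ n\,d^+(\hat\lambda_{1,n},\lambda_1)\ge3k\log2\big\},$$
and it then contributes at most $M_a(g_a(q_0),2^{k+1})$.

The range of $n$ in $E_k$ is covered by at most $2^{k+2}$ dyadic blocks. Lemma 2 with $y=\lambda=\lambda_1$ gives
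$$\mathbb P(E_k)\le2^{k+2}\cdot16\sqrt{3k}\,8^{-k}.$$
The event $E_k$ depends only on the feedback sequence of arm 1, and $M_a$ only on that of arm $a$. By independence and Lemma 4,
$$\mathbb E[S_2]\le C\sum_{k\ge3}\sqrt k\,4^{-k}\,2^k=O(1).$$

*The term $S_3$.* Take any $\delta>0$ with $\delta\le\min\{\lambda_1-g_1(q_0),\lambda_1/2\}$. If $\mathrm{Index}_1(t)<q_0$, then by (11) the integer $n=N_1(t)$ satisfies $n\,d^+(\hat\lambda_{1,n},\lambda_1-\delta)\ge\varphi(\tau_t/n)$. Lemma 3 gives
$$\mathbb E[S_3]\le\frac{C_1}{\delta^2}\sum_{t=K}^{T-1}\frac{L(\tau_t)^{\gamma-3/2}}{\tau_t}\,e^{-\delta\sqrt{L(\tau_t)}/3}.\tag{12}$$
For $\tau_t=T$, the right side tends to zero. For $\tau_t=t$, it is bounded in $T$ because $\int_1^\infty u^{\gamma-3/2}e^{-\delta\sqrt u/3}du<\infty$.

Altogether, $\mathbb E[N_a(T)]\le\ell_\gamma(T)/D_a+O(1)$. Multiplying by $\Delta_a$ and summing over $a$ proves (a). ∎

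### C. Proof of part (b)

Take $q_0=\mu_1-\Delta_a/2$ and $\delta=\kappa\Delta_a/2$. By (L),
$$g_1(q_0)\le\lambda_1-\delta,\qquad g_a(q_0)\ge\lambda_a+\delta,\qquad\lambda_1\ge\kappa\mu_1\ge2\delta.$$
A pull of $a$ not counted in $S_3$ has $\mathrm{Index}_a(t)\ge q_0$. By (11),
$$N_a(T)\le1+M_a(g_a(q_0),L(T))+S_3.\tag{13}$$

If $n\ge2L(T)/\delta^2$ is counted in this $M_a$, Pinsker's inequality gives $\hat\lambda_{a,n}\ge\lambda_a+\delta/2$. By Hoeffding's inequality, this has probability at most $e^{-n\delta^2/2}$. Hence
$$\mathbb E[M_a(g_a(q_0),L(T))]\le\frac{2L(T)+2}{\delta^2}.$$

Now drop the exponential factor in (12). In the anytime case, $\gamma-\frac32=\beta-1$, so
$$\mathbb E[S_3]\le C_1\delta^{-2}L(T)^{\beta-1}(1+\log T).$$
In the fixed-horizon case, $\gamma-\frac32=\beta$, so $\mathbb E[S_3]\le C_1\delta^{-2}L(T)^\beta$. Since $\delta\le1$ and $L(T)\le6\gamma^2\log T$ for $T\ge2$, part (b) follows. ∎

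## II. Proof of Theorem 3

Let arm 1 be optimal in $\mu^\circ$. For $a\ne1$, put $\lambda_a^\circ=g_a(\mu_a^\circ)$ and $y_a=g_a(\mu_1^\circ)$, so that $0<\lambda_a^\circ<y_a<1$. Define
$$W_{a,n}=n[d(\hat\lambda_{a,n},y_a)-d(\hat\lambda_{a,n},\lambda^\circ_a)],\qquad b(\tau)=L(\tau)-(\gamma+\tfrac12)\log L(\tau).$$
The function $b$ is nondecreasing and satisfies $b\ge L/3$. For large $T$, $b(T)=\ell_{\gamma+1/2}(T)$.

Call an arm $a\ne1$ *flagged* at time $t$ if $W_{a,N_a(t)}>b(\tau_t)$. Run Algorithm 1 with two changes: replace the index of each flagged arm by $\min\{\mathrm{Index}_a(t),\mu_1^\circ\}$, and break ties in favour of arm 1.

*Regret on $\mu^\circ$.* A pull of $a$ still implies $\mathrm{Index}_a(t)\ge\mathrm{Index}_1(t)$ for the original indices. The bounds on $S_2$ and $S_3$ are therefore unchanged. In a round counted in $S_1$, arm $a$ cannot be flagged. Hence $S_1\le\#\{n:W_{a,n}\le b(T)\}$, and Lemma 4 gives $\mathbb E[S_1]\le b(T)/D_a+O(1)$. This is the claimed regret bound.

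*Uniformity.* Let $\mu$ be any instance, with an optimal arm $o$ and a suboptimal arm $a$. Put $q_0=\mu_o-\Delta_a/2$ and $\delta=\kappa\Delta_a/2$. Inequality (13) holds with $o$ in the role of arm 1, up to one additional term. If $o\ne1$ and $\mu_1^\circ<q_0$, we must add the number of rounds in which $o$ is flagged.

In that case $\lambda_o-y_o\ge\delta$. If $\lambda_o=1$, then $W_{o,n}<0$ for all $n$, and $o$ is never flagged. Otherwise, fix $\tau$ and let $\sigma$ be the first $n$ with $W_{o,n}>b(\tau)$. On $\{\sigma<\infty\}$, (7) gives
$$\sigma(y_o-\hat\lambda_{o,\sigma})\ge\frac{b(\tau)}{\Lambda^\circ},\qquad\Lambda^\circ:=\max_{j\ne1}\Lambda(\lambda_j^\circ,y_j).$$
Also $\Lambda(y_o,\lambda_o)\ge4\delta$. By (7) again, the likelihood ratio of $\mathbb P_{\lambda_o}$ to $\mathbb P_{y_o}$ at time $\sigma$ is at most $e^{-4\delta b(\tau)/\Lambda^\circ}$. Ville's inequality gives $\mathbb P_{y_o}(\sigma<\infty)\le e^{-b(\tau)}$. Using $e^{-x}\le x^{-2}$ for $x>0$,
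$$\mathbb P_{\lambda_o}(\sigma<\infty)\le\frac{L(\tau)^{\gamma+1/2}}\tau\Big(\frac{\Lambda^\circ}{4\delta\, b(\tau)}\Big)^2\le(\Lambda^\circ)^2\,\frac{L(\tau)^{\gamma-3/2}}{\tau\delta^2}.$$

With $\tau=\tau_t$, this bounds the probability that $o$ is flagged at time $t$. Summing over rounds as in Appendix I.C gives at most $C\delta^{-2}\log^\beta T$, with $C$ independent of $\mu$. The algorithm is therefore $\beta$-uniform. ∎

## III. Proof of Theorem 4

In both parts, the index of an arm $b$ is
$$\max\{q\in[0,1]:N_b(t)\,d(\hat\lambda_b(t),g_b(q))\le f\},$$
where $f$ denotes the threshold used for that arm at that time, and $\max\emptyset=0$. Flipping the feedback of an arm does not change this index.

Fix a suboptimal arm $a$. By continuity, there is $q_0\in(0,\mu_1)$ with $\lambda_a\notin g_a([q_0,1])$. This image is a compact interval. After a flip if necessary, it lies above $\lambda_a$.

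For $q\in\{q_0,\mu_1\}$, put $y(q)=\min g_a([q,1])>\lambda_a$. Then $d(\lambda_a,y(\mu_1))$ is the denominator in $\tilde c(\mu)$, and
$$\mathrm{Index}_a(t)\ge q\ \Longrightarrow\ N_a(t)\,d^+(\hat\lambda_a(t),y(q))\le f,\tag{14}$$
$$\mathrm{Index}_1(t)<\mu_1\ \Longrightarrow\ N_1(t)\,d(\hat\lambda_1(t),\lambda_1)>f.\tag{15}$$

*(a)* Here $f=\log t+3\log\log t$, which is at least $1$ for $t\ge3$. For such $t$, the event in (15) has probability zero if $\lambda_1\in\{0,1\}$. Otherwise, apply Lemma 2 on dyadic blocks, to the feedback of arm 1 and to its flip. This bounds the probability by
$$O\big(\sqrt f\,e^{-f}\log t\big)=O\big(t^{-1}\log^{-3/2}t\big),$$
which is summable. By (14), the remaining pulls of $a$ number at most $M_a(y(\mu_1),\log T+3\log\log T)+O(1)$. Lemma 4 proves (a).

*(b)* Use the decomposition of Appendix I.B. By (14), the bound on $S_1$ holds with $y=y(\mu_1)$. By (14) and (15), the bound on $S_2$ holds with $y(q_0)$ in place of $g_a(q_0)$ and with $d$ in place of $d^+$ in $E_k$. The latter change doubles the bound on $\mathbb P(E_k)$.

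It remains to bound $S_3$. Since $\mu_1$ is not a local extremum of $g_1$, the interval $g_1([q_0,1])$ contains $[\lambda_1-\delta,\lambda_1+\delta]$ for some $0<\delta\le\frac12\min\{\lambda_1,1-\lambda_1\}$. If $\mathrm{Index}_1(t)<q_0$, then $n=N_1(t)$ satisfies $n\,d(\hat\lambda_{1,n},y)>\varphi(\tau_t/n)$ for every $y$ in this smaller interval. In particular, $\hat\lambda_{1,n}$ lies outside it, and
$$n\,d^+(\hat\lambda_{1,n},\lambda_1-\delta)>\varphi(\tau_t/n)\quad\text{or}\quad n\,d^+(1-\hat\lambda_{1,n},1-\lambda_1-\delta)>\varphi(\tau_t/n).$$
Lemma 3 applies to both events, so (12) holds with $2C_1$ in place of $C_1$. Thus $\mathbb E[S_3]=O(1)$, which proves (b). ∎
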